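\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{algo}{Algorithm}
\newcommand{\X}{\mathsf X}
\newcommand{\un}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tu}{\tilde\theta}
\newcommand{\ts}{\theta_\star}
\newcommand{\tm}{\underline\theta}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmd}{\mathrm d}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\title{The convergence time of adaptive importance sampling with partial biasing: oracle bounds and an Arrhenius law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
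\maketitle

\begin{abstract}
We determine how many iterations the SHUS$^\alpha_\rho$ algorithms of Fort, Jourdain, Leli\`evre and Stoltz need in order to learn the free energy. This family contains Self-Healing Umbrella Sampling, a discrete well-tempered metadynamics, and accelerated versions with stepsizes of order $n^{-\alpha}$. For a general Metropolis--Hastings sampler and an arbitrary partition into strata, well-tempered metadynamics needs as many iterations as an oracle sampler which is given the limiting bias in advance. This holds up to a factor which is polynomial in the number of strata and in the bias factor, and logarithmic in the other data. The accelerated versions need the power $1/\alpha$ of this number. The upper bounds are non-asymptotic and are matched by lower bounds at high confidence. At low temperature we obtain an Arrhenius law with an explicit activation energy, which accounts for the barriers hidden from the collective variable. Acceleration multiplies this energy by $1/\alpha$. It therefore slows convergence down exponentially, and can be exponentially worse than using no bias.
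\end{abstract}

\section{Introduction}

Let $\pi$ be a multimodal probability density on a space $\X$, and let $\X_1,\dots,\X_d$ be a partition of $\X$ into strata. The collective variable $I(x)$ is the index of the stratum containing $x$. The free energy is, up to a multiplicative constant, the logarithm of the weights
\[
\ts(i):=\pi(\X_i),\qquad i=1,\dots,d.
\]
Adaptive biasing methods estimate $\ts$ along a trajectory, and use the current estimate $\theta_n$ to push that trajectory out of the strata it has already visited. Examples are the Wang--Landau algorithm \cite{WL}, Self-Healing Umbrella Sampling (SHUS) \cite{SHUS} and well-tempered metadynamics \cite{BBP}.

Fort, Jourdain, Leli\`evre and Stoltz \cite{FJLS} placed the last two methods in one family, called SHUS$^\alpha_\rho$, and proved almost sure convergence. In the main case $\rho(t)=t^a$, the sampler targets $\pi/\theta_n(I)^a$, so that a fraction $a$ of the free energy is removed. The stepsizes are of order $1/(\mu n)$ if $\alpha=1$, and of order $n^{-\alpha}$ if $\alpha<1$. Well-tempered metadynamics is the case $\alpha=1$, $\mu=1-a$. Formal computations and simulations in \cite{FJLS} indicate that the first exit from a well is much faster when $\alpha<1$. On this basis the authors proposed an accelerated well-tempered metadynamics, while pointing out that larger stepsizes increase the fluctuations.

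The cost of a free energy computation, however, is the time after which the estimate is correct and stays correct. This time includes the exploration, the correction of early errors and the decay of the fluctuations. It also depends on the barriers which the collective variable does not resolve. Invernizzi and Parrinello \cite{IP} observed numerically that such hidden barriers make fast exploration and fast convergence conflicting goals.

Earlier results do not give this time. The convergence arguments in \cite{DPV,FJKLS,FJLS17,FJLS} are qualitative. The limit theorems and rates in \cite{FJKLS,BB,DL,DHE} describe the dependence on $n$ for a fixed target. The exit time estimates of \cite{amrx} concern a model with three states. The finite sample bounds of \cite{PS} treat small perturbations of a kernel with good mixing properties. Explicit convergence rates for partially biased dynamics are obtained in \cite{LLM,BCCHL} for mean-field models, where the bias is computed from the law of the process, and \cite{BR} treats the adiabatic limit of metadynamics. These idealizations remove the randomness of a single trajectory, which is what limits the algorithms studied here.

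The first contribution of this paper is to identify the convergence time through a functional inequality for the sampler with the limiting bias. Let $\cT$ be the constant in this inequality. Up to polynomial and logarithmic factors, the convergence time is at most
\[
\begin{cases}
\cT&\text{if }\alpha=1\text{ and }\mu\le 1-a,\\
\cT\,(\min_i\ts(i))^{1-a-\mu}&\text{if }\alpha=1\text{ and }1-a<\mu\le1,\\
\cT^{1/\alpha}&\text{if }\alpha<1.
\end{cases}
\]
At high confidence the first and third bounds are sharp for every lazy, uniformly ergodic sampler. The second is attained in simple examples. Since $\cT$ is usually exponentially large, the ranking of the algorithms depends on these exact powers.

The second contribution is an Arrhenius law. For $\pi\propto e^{-\beta V}$ we prove that $\cT=e^{\beta E+o(\beta)}$, where $E$ is an explicit minimax height in the biased landscape. The activation energy is thus $E$ for well-tempered metadynamics and $E/\alpha$ for its accelerated version. The well-tempered value $\mu=1-a$ is the largest one for which adaptation has no exponential cost.

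The upper bounds rest on an exponential inequality for the adaptive chain. Estimating Feynman--Kac operators through Dirichlet forms is classical for a fixed Markov process \cite{Lezaud,Wu}. We apply this idea to the pair formed by the position and the weights, using the fact that the update of the weights does not contract volume. Related reference measures on an extended space appear in the study of self-repelling processes, see \cite{JLZ} and the references therein. The lower bounds use a change of measure in the manner of \cite{DV} and the graph formulas of \cite{FW}. As in \cite{FJLS}, the collective variable is discrete. We treat neither Gaussian hills nor time averages of $\theta_n$.

Section~\ref{sec:algo} defines the algorithm and its convergence time. Section~\ref{sec:results} states the general bounds. Section~\ref{sec:WT} draws the consequences for well-tempered metadynamics, which Section~\ref{sec:toy} illustrates on toy models. The proofs are in Section~\ref{sec:proofs}.

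\section{The SHUS$^\alpha_\rho$ algorithm}\label{sec:algo}

\subsection{The algorithm}

Let $\X$ be a standard Borel space with a $\sigma$-finite measure $\lambda$, and let $\pi>0$. We identify measures with their densities with respect to $\lambda$. Assume that $d\ge2$ and $\tm:=\min_i\ts(i)>0$, and set $\pi_i:=\pi(\cdot\,|\,\X_i)$. Let $\rho:(0,1]\to(0,1]$. For $w\in(0,\infty)^d$, define
\[
|w|:=\sum_iw(i),\qquad B_i(w):=|w|\,\rho\Big(\frac{w(i)}{|w|}\Big),\qquad \nu_w(x):=\frac{\pi(x)}{B_{I(x)}(w)}.
\]
The measure $\nu_w$ is not normalized. Let $q\ge0$ be a proposal density with $\int q(x,y)\lambda(\rmd y)\le1$. The Metropolis--Hastings kernel $P_w$ accepts a move from $x$ to $y$ with density $\min\{q(x,y),\,q(y,x)\nu_w(y)/\nu_w(x)\}$, and otherwise stays at $x$. It depends only on $w/|w|$ and is reversible for $\nu_w$, with Dirichlet form
\begin{equation}\label{eq:dir}
\cE_w(f):=\frac12\iint (f(x)-f(y))^2\min\{\nu_w(x)q(x,y),\,\nu_w(y)q(y,x)\}\,\lambda(\rmd x)\lambda(\rmd y).
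\end{equation}
For $w=\ts$ we write $\nu_\star$, $P_\star$ and $\cE_\star$.

Fix $\gamma>0$ and $\alpha,\mu\in(0,1]$. Put $g_1(s):=s^\mu$, and $g_\alpha(s):=(\ln(1+s))^{\alpha/(1-\alpha)}$ for $\alpha<1$. In the latter case $\mu$ plays no role, and we set $\mu=1$ in all bounds.

\begin{algo}[SHUS$^\alpha_\rho$, \cite{FJLS}]
Start from $X_0$ and $\tu_0=(1/d,\dots,1/d)$. For $n\ge0$:
\begin{itemize}
\item set $S_n:=|\tu_n|$, $\theta_n:=\tu_n/S_n$ and $\gamma_{n+1}:=\gamma/g_\alpha(S_n)$;
\item draw $X_{n+1}$ from $P_{\theta_n}(X_n,\cdot)$;
\item set $\tu_{n+1}(i):=\tu_n(i)+\gamma_{n+1}S_n\,\rho(\theta_n(i))\,\un_{\X_i}(X_{n+1})$ for all $i$.
\end{itemize}
\end{algo}

SHUS corresponds to $\rho(t)=t$ and $\alpha=\mu=1$. By \cite[Section 4]{FJLS}, discrete well-tempered metadynamics at temperature $T$ with parameter $\Delta T$ corresponds to $\rho(t)=t^a$, $\alpha=1$ and $\mu=1-a=T/(T+\Delta T)$. The number $1/(1-a)$ is its bias factor.

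\subsection{Convergence time and oracle time}

For $w\in(0,\infty)^d$, let $\bar u(w)$ and $\underline u(w)$ be the largest and the smallest of the ratios $w(i)/\ts(i)$. Then $\err(w):=\ln(\bar u(w)/\underline u(w))$ is the largest error on a free energy difference, in thermal units. The convergence time and its quantiles are
\[
\tau_\eps:=\min\{n:\ \err(\theta_k)\le\eps\text{ for all }k\ge n\},\qquad
n_\eps(\delta):=\min\{n:\ \P(\tau_\eps>n)\le\delta\}.
\]
The time scale of the tail of $\tau_\eps$ is
\[
\mathsf t_\eps:=\limsup_{\delta\to0}\ n_\eps(\delta)\,|\ln\delta|^{-1/\alpha}.
\]

The \emph{oracle time} $\cT_\eps$ is the smallest constant such that
\begin{equation}\label{eq:T}
\pi_i(f^2)\le e^{\eps}\pi_j(f^2)+\eps\,\cT_\eps\,\cE_\star(f)\qquad\text{for all }i,j\text{ and }f\in L^2(\pi).
\end{equation}
It involves only the non-adaptive kernel $P_\star$. Its name is justified after Corollary~\ref{cor:two}. Taking $f=\un_{\X_i}$ gives
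\begin{equation}\label{eq:Tlow}
\eps\cT_\eps\ge\max_i\frac1{\nu_\star(\X_i)}=\max_i\frac{\rho(\ts(i))}{\ts(i)}.
\end{equation}
In the other direction, for $\eps\le1$,
\begin{equation}\label{eq:Tup}
\inf_{c\in\mathbb R}\max_i\pi_i\big((f-c)^2\big)\le K\cE_\star(f)\ \text{ for all }f\quad\Longrightarrow\quad \cT_\eps\le 8K/\eps^2 .
\end{equation}
Indeed, the hypothesis gives $\pi_i(f^2)^{1/2}\le\pi_j(f^2)^{1/2}+2(K\cE_\star(f))^{1/2}$, and $(x+y)^2\le(1+\eps)x^2+(1+1/\eps)y^2$. In particular $\cT_\eps<\infty$ if $P_\star$ has a spectral gap.

\section{Finite-time behavior of the SHUS$^\alpha_\rho$ algorithm}\label{sec:results}

\subsection{General assumptions}

The following two assumptions are in force throughout.
\begin{itemize}
\item[\textbf{A1}] There is $M<\infty$ such that $q(x,y)\le M\pi(y)$ for all $x,y$, and the law of $X_0$ is bounded by $M\pi$.
\item[\textbf{R1}] The function $\rho$ is non-decreasing, $\rho(1)=1$, and $t^{-a}\rho(t)$ is non-increasing for some $a\in[0,1]$.
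\end{itemize}
Assumption A1 allows local proposals, and $M$ enters the bounds only through $\ln M$. Assumption R1 covers $t^a$ and $\max(t,t_0)^a$. It implies $\rho(t)\ge t^a$, hence $\eps\cT_\eps\ge\tm^{a-1}\ge1$ by \eqref{eq:Tlow}. The general lower bound needs one more, purely qualitative, assumption.
\begin{itemize}
\item[\textbf{A2}] For all $x$, $\int q(x,y)\lambda(\rmd y)\le1/2$. There are $k\ge1$ and $c>0$ such that $P_\star^k(x,\cdot)\ge c\,\pi$ for all $x$.
\end{itemize}

\subsection{Convergence results}

In this section $C$ denotes constants which depend only on $\alpha$ and $\gamma$.

\begin{thm}\label{thm:up}
Let $\eps\in(0,1/2]$ and $\delta\in(0,1)$. Assume that $\cT_\eps<\infty$ and set $\Lambda:=\ln\big(M\cT_\eps/(\mu\delta\tm)\big)$.
\begin{enumerate}
\item[(i)] If $\alpha=1$ and $\mu\le1-a$, then $n_{3\eps}(\delta)\le Cd^3\mu^{-2}\Lambda\,\cT_\eps$.
\item[(ii)] If $\alpha=1$ and $\mu>1-a$, then $n_{3\eps}(\delta)\le Cd^3\mu^{-2}\Lambda^2\,\tm^{1-a-\mu}\,\cT_\eps$.
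\item[(iii)] If $\alpha<1$, then $n_{3\eps}(\delta)\le Cd\,(d^2\Lambda\cT_\eps)^{1/\alpha}+Cd\,|\ln(\eps\tm)|^{1/(1-\alpha)}$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:low}
Assume A2 and let $\eps\in(0,1/2]$. Then $\cT_\eps<\infty$ and, for all $n$ large enough,
\[
\P(\tau_{\eps/2}>n)\ge\exp\big(-Cn^\alpha/\cT_\eps\big).
\]
\end{thm}

Letting $\delta\to0$ gives a two-sided estimate.

\begin{cor}\label{cor:two}
Assume A2 and let $\eps\le1/4$. In cases (i) and (iii) of Theorem~\ref{thm:up},
\[
C^{-1}\,\cT_{2\eps}^{1/\alpha}\ \le\ \mathsf t_\eps\ \le\ C\mu^{-2}d^{1+2/\alpha}\,\cT_{\eps/3}^{1/\alpha}.
\]
\end{cor}

These results also apply to samplers with a fixed bias. For a positive probability vector $\omega$, run the algorithm with target $\sum_i\omega_i\pi_i$, $\rho\equiv1$ and $\alpha=\mu=1$. There is then no adaptation, and $\theta_n$ is the histogram of the strata. Its error is the error of the reweighted estimate of the free energy. Let $\cT_\eps[\omega]$ be the corresponding constant in \eqref{eq:T}. By Corollary~\ref{cor:two} it governs the convergence time of this sampler. If the fixed bias is the limiting one, then $\cT_\eps[\omega]=\nu_\star(\X)\cT_\eps$, and $1\le\nu_\star(\X)\le d$. So $\cT_\eps$ is the time needed by an oracle which knows the limiting bias.

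The main tool for Theorem~\ref{thm:up} is the next proposition. It bounds exponential moments of the adaptive chain as if the weights were frozen, and the price for adaptation does not depend on mixing. Define
\[
\dist(w,w'):=\max_i\Big|\ln\frac{w(i)}{w'(i)}\Big|,\qquad \Gamma_{k,n}:=\sum_i\ln\frac{\tu_n(i)}{\tu_k(i)} .
\]
Let $s_0:=0$ if $\alpha=1$, and $s_0:=e^{\alpha/(1-\alpha)}$ otherwise.

\begin{prop}\label{prop:FK}
Let $G$ be a Borel subset of $\{|w|\ge2s_0\}$, and $G^+:=\{w:\dist(w,G)\le1/6\}$. Let $\varphi_w:\X\to[-1,1]$, $w\in G^+$, be measurable functions such that
\[
|\varphi_w-\varphi_{w'}|\le2\dist(w,w'),\qquad \int\varphi_wf^2\,\rmd\nu_w\le\cE_w(f)\quad\text{for all }f\in L^2(\pi).
\]
Start the algorithm from $X_0\sim\pi$ and from any deterministic $\tu_0\in G$. Then, for $n\ge1$ and $\Gamma\ge1$,
\[
\E\Big[\exp\Big(\sum_{l=0}^{n-1}\varphi_{\tu_l}(X_{l+1})\Big)\sqrt{\theta_n(I(X_n))}\ \un_{\{\tu_0,\dots,\tu_{n-1}\in G,\ \Gamma_{0,n}\le\Gamma\}}\Big]\le n^de^{7d\Gamma}.
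\]
\end{prop}

\section{Efficiency of well-tempered metadynamics}\label{sec:WT}

In this section $\rho(t)=t^a$.

\subsection{Choice of the bias factor}

For every probability vector $\omega$ we have $\nu_\star=\sum_i\ts(i)^{1-a}\pi_i\ge\tm^{1-a}\sum_i\omega_i\pi_i$. By \eqref{eq:dir}, this gives $\cT_\eps\le\tm^{a-1}\cT_\eps[\omega]$. Theorem~\ref{thm:up}(i) therefore compares well-tempered metadynamics with the best fixed bias along the same collective variable.

\begin{cor}
For well-tempered metadynamics with a bias factor $b\ge|\ln\tm|$,
\[
n_{3\eps}(\delta)\le Cd^3b^2\Lambda\,\inf_\omega\cT_\eps[\omega].
\]
\end{cor}

The condition on $b$ says that $T+\Delta T$ is at least of the order of the range of the free energy, which is the usual rule of thumb. A much smaller bias factor is costly, since \eqref{eq:forget} below gives $1+\gamma\tau_\eps\ge(e^{\eps}d\,\tm)^{-1/b}$. It cannot gain much in effective sample size either. The efficiency factor $(\sum_i\ts(i)^{1-a}\sum_i\ts(i)^{1+a})^{-1}$ computed in \cite[Section 5.3]{FJLS} is at least $1/d$ for every $a$.

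\subsection{The Arrhenius law}

Let $\pi\propto e^{-\beta V}$ with $\min V=0$. We let $\beta\to\infty$ and keep all other data fixed.
\begin{itemize}
\item[\textbf{L1}] The space $\X$ is compact metric, each stratum is compact, and $\lambda$ is finite with full support. The law of $X_0$ has a bounded density. The functions $V$ and $q$ are continuous, $q$ is symmetric and $q(x,x)>0$. Any two points are joined by a \emph{path}, that is, a finite sequence $(x_l)$ with $q(x_l,x_{l+1})>0$.
\end{itemize}
This covers finite graphs. It also covers bounded domains cut into finitely many regular pieces, on taking for $\X$ the disjoint union of the closures of the pieces. Define
\[
F(i):=\min_{\X_i}V,\qquad \bar F:=\max_iF(i),\qquad W:=V-aF\circ I,\qquad D:=V-F\circ I .
\]
Thus $F$ is the free energy at zero temperature, $W$ is the biased landscape, and $D$ is the energy above the bottom of the current stratum. Let $H(x,y)$ be the infimum of $\max_lW(x_l)$ over the paths from $x$ to $y$. A \emph{valley} is a set $\cC=\{y:H(x,y)<v\}$, with $x\in\X$ and $v\in\mathbb R$. We make a non-degeneracy assumption.
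\begin{itemize}
\item[\textbf{L2}] In each stratum $\X_i$, $V$ has a unique minimizer $z_i$. There is no valley $\cC$ for which $\inf_{\cC\cap\X_i}D$ takes the same value in $(0,\infty)$ for all $i$.
\end{itemize}
The second condition excludes a secondary valley with exactly the free energy profile of the whole system. Set
\begin{equation}\label{eq:E}
E:=\sup_{x\in\X}\max_j\big(H(x,z_j)-D(x)\big),\qquad E_0:=\max_{i,j}H(z_i,z_j).
\end{equation}
Then $(1-a)\bar F\le E_0\le E$. The number $E_0$ is the height needed to connect the minimizers of the strata. One has $E>E_0$ only if there is a deep trap which contains none of these minimizers.

\begin{prop}\label{prop:E}
Under L1 and L2, $\beta^{-1}\ln\cT_\eps\to E$ for every $\eps\in(0,1/2]$.
\end{prop}

\begin{thm}\label{thm:arr}
Assume L1 and L2, and let $\eps\in(0,1/4]$ and $\eta>0$. Suppose first that $\alpha<1$, or that $\alpha=1$ and $\mu\le1-a$.
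\begin{enumerate}
\item[(i)] If $\int q(x,y)\lambda(\rmd y)\le1/2$ for all $x$, then $\beta^{-1}\ln\mathsf t_\eps\to E/\alpha$.
\item[(ii)] With probability tending to one,
\[
(1-a)\bar F/\alpha-\eta\le\beta^{-1}\ln\tau_\eps\le E/\alpha+\eta .
\]
\item[(iii)] If $\X$ is finite, then (ii) holds with $E_0$ in place of $(1-a)\bar F$, and
\[
\beta^{-1}\ln n_\eps(e^{-\beta^2})\to E/\alpha .
\]
\end{enumerate}
Suppose now that $\alpha=1$ and $\mu>1-a$.
\begin{enumerate}
\item[(iv)] With probability tending to one, $\ \mu\bar F-\eta\le\beta^{-1}\ln\tau_\eps\le E+(\mu+a-1)\bar F+\eta$.
\end{enumerate}
\end{thm}

The lower bound $E_0/\alpha$ in probability is proved here only for finite spaces. When $E_0<E$, the exponent of a typical run depends on whether it falls into a trap. Section~\ref{sec:toy} shows that both ends of the interval occur.

\subsection{Does acceleration help?}

Write $E(a)$ for the value in \eqref{eq:E}. This function is non-increasing, and
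\[
\max\{E(1),(1-a)\bar F\}\le E(a)\le E(1)+(1-a)\bar F .
\]
The number $E(1)$ measures the hidden barriers, which survive when the whole free energy is removed. If $E(1)=0$, then Theorem~\ref{thm:arr} gives, in probability,
\begin{equation}\label{eq:perfect}
\beta^{-1}\ln\tau_\eps\longrightarrow
\begin{cases}
\max(\mu,1-a)\,\bar F&\text{if }\alpha=1,\\
(1-a)\bar F/\alpha&\text{if }\alpha<1.
\end{cases}
\end{equation}
For well-tempered metadynamics this is the Arrhenius law at temperature $T+\Delta T$. It also shows that the threshold $\mu=1-a$ is sharp.

Whenever $E>0$, the accelerated algorithm has a strictly larger activation energy than the oracle. This is always the case if $a<1$ and $\bar F>0$, and it is the case for $a=1$ in the presence of a hidden barrier. By contrast, lowering $\mu$ below $1-a$ with $\alpha=1$ enlarges the stepsizes and leaves the activation energy equal to $E$. According to the formal exit time estimates of \cite[Section 5.2]{FJLS}, this also speeds up exploration exponentially.

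\section{Illustration on toy models}\label{sec:toy}

In the examples below $\X=\{x_1,\dots,x_k\}$, each neighbor $x_{l\pm1}$ of $x_l$ is proposed with probability $1/3$, and $\rho(t)=t^a$.

\paragraph{The three-state model of \cite{amrx,FJLS}.}
Take $V=(0,1,0)$ and singleton strata. Then \eqref{eq:perfect} holds with $\bar F=1$, and the unbiased chain has exponent $1$. For $\alpha<1$ the exit time predicted in \cite{FJLS} is polynomial in $\beta$, but the convergence time has exponent $(1-a)/\alpha$. For $a=0.2$ and $\alpha=0.6$, which is one of the parameter pairs used in \cite{FJLS}, this equals $4/3$. The accelerated algorithm then converges exponentially more slowly than the unbiased chain.

\paragraph{The loss for $\mu>1-a$.}
Take $V=(0,2,1)$, strata $\{x_1\}$ and $\{x_2,x_3\}$, $X_0=x_3$ and $\alpha=1$. Then $\bar F=1$ and $E=2-a$. The bias does not affect the move from $x_3$ to $x_2$. So, with probability tending to one, the chain stays at $x_3$ for $k=\lfloor e^\beta/\beta\rfloor$ steps. By Lemma~\ref{lem:clock} below, $S_k^\mu=e^{\beta+o(\beta)}$, and hence $\bar u(\tu_k)^\mu=e^{\beta(1+\mu)+o(\beta)}$. By \eqref{eq:forget}, $\tau_\eps\ge e^{\beta(1+\mu)+o(\beta)}$. Since $1+\mu=E+(\mu+a-1)\bar F$, the upper bound in Theorem~\ref{thm:arr}(iv) is attained.

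\paragraph{A trap.}
Take $V=(1,5,0,3,0)$, strata $\{x_3,x_4\}$ and $\{x_1,x_2,x_5\}$, and $X_0=x_3$. Then $F\equiv0$, $E_0=3$ and $E=4$ for every $a$.

For the unbiased chain ($a=0$, $\alpha=\mu=1$), $\beta^{-1}\ln\tau_\eps\to3$ in probability. The lower bound is Theorem~\ref{thm:arr}(iii). For the upper bound, apply the theorem to the chain observed only on $\{x_3,x_4,x_5\}$, which is the Metropolis chain on these three states. By the maximal ergodic inequality, the fraction of time spent in $\{x_1,x_2\}$ tends to zero in probability, uniformly in $n$.

Now consider well-tempered metadynamics with $a=\mu=1/2$. After $k$ steps spent at $x_3$, the weight of its stratum is of order $k^2$. A jump to $x_2$ then has probability of order $ke^{-5\beta}$, and a jump to $x_4$ has probability $e^{-3\beta}/3$. With probability tending to one, the first jump therefore leads to $x_2$ and occurs before time $e^{2.6\beta}$. The next step leads to $x_1$ with probability $1/3$. With probability tending to one the chain then stays there for $e^{4\beta}/\beta$ steps, at the end of which the error is large. Thus $\beta^{-1}\ln\tau_\eps=4+o(1)$ with probability at least $1/3-o(1)$.

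\section{Proofs}\label{sec:proofs}

Up to Section~\ref{sec:prooflow} included, $C$ denotes constants which depend only on $\alpha$ and $\gamma$. We write $u_n(i):=\tu_n(i)/\ts(i)$, $\bar u_n:=\bar u(\tu_n)$ and $\underline u_n:=\underline u(\tu_n)$. These sequences are non-decreasing, and
\begin{equation}\label{eq:Su}
\max(\underline u_n,\ \tm\,\bar u_n)\le S_n\le\bar u_n .
\end{equation}

\subsection{Elementary properties of the update}

Put $\gamma(w):=\gamma/g_\alpha(|w|)$. Let $\Phi_iw$ be obtained from $w$ by adding $\gamma(w)B_i(w)$ to the $i$-th coordinate, so that $\tu_{n+1}=\Phi_{I(X_{n+1})}\tu_n$. Set
\[
t_i(w):=\gamma(w)B_i(w)/w(i),\qquad \ell_i(w):=\ln(1+t_i(w))=\dist(w,\Phi_iw).
\]
On $[s_0,\infty)$, both $g_\alpha(s)$ and $s/g_\alpha(s)$ are non-decreasing. The set $\Omega:=\{w:|w|\ge s_0\}$ is stable under each $\Phi_i$.

\begin{lem}\label{lem:basic}
Let $w,w'\in\Omega$ with $\dist(w,w')\le\eta$.
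\begin{enumerate}
\item[(a)] We have $w(i)\le B_i(w)\le|w|$. The functions $\ln B_i$ and $\ln\gamma(\cdot)$ are $1$-Lipschitz on $\Omega$.
\item[(b)] $P_w\le e^{2\eta}P_{w'}+2\eta\,\mathrm{Id}$ as kernels.
\item[(c)] If $\eta\le1/6$, then $\ell_i(w')\le2\ell_i(w)$ and $\dist(\Phi_iw,\Phi_iw')\le e^{4\ell_i(w)}\eta$.
\item[(d)] $\int_\Omega f(\Phi_iw)\,\rmd w\le\int_\Omega f(w)\,\rmd w$ for every measurable $f\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The bounds follow from $t\le\rho(t)\le1$. Since $\rho$ is non-decreasing and $\rho(t)/t$ is non-increasing, $B_i$ is non-decreasing in every coordinate. It is also homogeneous of degree one, so $\ln B_i$ is $1$-Lipschitz. The claim on $\gamma(\cdot)$ follows from the two monotonicity properties of $g_\alpha$.

(b) By (a), the densities of accepted moves differ by a factor at most $e^{2\eta}$. The rejection probabilities therefore differ by at most $1-e^{-2\eta}\le2\eta$.

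(c) By (a), $\ln t_i$ is $3$-Lipschitz. Since $\ln(1+ct)\le c\ln(1+t)$ for $c\ge1$, we get $|\ell_i(w')-\ell_i(w)|\le(e^{3\eta}-1)\ell_i(w)\le4\eta\,\ell_i(w)$. Both claims follow.

(d) Fix the coordinates other than $w(i)$. The increment $\gamma\frac{|w|}{g_\alpha(|w|)}\rho(w(i)/|w|)$ is a non-decreasing function of $w(i)$. So $w(i)\mapsto(\Phi_iw)(i)$ is injective with a $1$-Lipschitz inverse. Fubini's theorem concludes.
\end{proof}

\begin{lem}\label{lem:clock}
Along every trajectory, for $n\ge1$,
\begin{equation}\label{eq:clock}
n\le Cd\,g_\alpha(S_n)\ln S_n,\qquad \gamma_n\ge C^{-1}n^{-\alpha}.
\end{equation}
Moreover $\gamma_n=n^{-\alpha+o(1)}$, uniformly over trajectories and targets. If $\alpha=1$ and $\mu\le1-a$, then $n\le Cd\,S_n^\mu/\mu$. If $\alpha=1$, $\err(\theta_n)\le\eps$ and $0\le k\le n$, then
\begin{equation}\label{eq:forget}
1+\mu\gamma n\ge S_n^\mu\ge(e^{-\eps}\bar u_k)^\mu .
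\end{equation}
\end{lem}

\begin{proof}
We have $1\le\ell_i\,(1+1/t_i)$ and $t_i(w)\ge\gamma(w)(w(i)/|w|)^{a-1}\ge\gamma(w)$. Summing over the first $n$ steps gives $n\le(1+g_\alpha(S_n)/\gamma)\Gamma_{0,n}$. By concavity of the logarithm, $\Gamma_{0,n}\le d\ln S_n$. This proves the first bound in \eqref{eq:clock}.

If $\alpha=1$ and $\mu\le1-a$, then $t_i(w)\ge\gamma w(i)^{-\mu}$. Also, $\mu\ell_i(w)w(i)^\mu$ is at most the increment of $w(i)^\mu$. The same summation gives $n\le d\ln S_n+dS_n^\mu/(\gamma\mu)\le CdS_n^\mu/\mu$.

Next, $S_{n+1}\le(1+\gamma_{n+1})S_n$. For $\alpha=1$ this gives $S_{n+1}^\mu\le S_n^\mu+\mu\gamma$, and \eqref{eq:forget} follows with \eqref{eq:Su}. For $\alpha<1$ it shows that $\ln(1+S_n)$ increases by at most $\gamma_{n+1}$, so that $(\ln(1+S_n))^{1/(1-\alpha)}$ increases by at most $C$ per step. In both cases $\gamma_n\ge C^{-1}n^{-\alpha}$.

Finally, the first bound in \eqref{eq:clock} gives $\gamma_{n+1}\le C(d/n)^\alpha$ if $\alpha<1$, and $\gamma_{n+1}\le Cd\ln(1+n)/(\mu n)$ if $\alpha=1$.
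\end{proof}

\subsection{Proof of Proposition~\ref{prop:FK}}

Set $\eta:=1/(6n)$ and $K_w:=e^{2\eta}P_w+2\eta\,\mathrm{Id}$.

\paragraph{An operator on the extended space.}
On $L^2(\X\times\Omega,\ \nu_w(\rmd x)\,\rmd w)$, define
\begin{align*}
\mathcal Uf(x,w)&:=e^{-\ell_{I(x)}(w)/2}f(x,\Phi_{I(x)}w),\\
\mathcal Af(\cdot,w)&:=\un_{G^+}(w)\,e^{\varphi_w/2}K_w\big(e^{\varphi_w/2}f(\cdot,w)\big).
\end{align*}
By Lemma~\ref{lem:basic}(a), $B_i(\Phi_iw)\le e^{\ell_i(w)}B_i(w)$. With Lemma~\ref{lem:basic}(d), this gives
\[
\|\mathcal Uf\|^2\le\sum_i\int_{\X_i}\pi(\rmd x)\int_\Omega\frac{f(x,\Phi_iw)^2}{B_i(\Phi_iw)}\,\rmd w\le\|f\|^2 .
\]
For $w\in G^+$, the operator $e^{\varphi_w/2}P_we^{\varphi_w/2}$ on $L^2(\nu_w)$ is self-adjoint and preserves positivity. Its norm is therefore the supremum of its quadratic form on the unit sphere. This is at most one, because
\[
\langle f,P_wf\rangle_{\nu_w}=\nu_w(f^2)-\cE_w(f)\le\nu_w\big((1-\varphi_w)f^2\big)\le\nu_w(e^{-\varphi_w}f^2).
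\]
Hence $\|\mathcal A\|\le e^{2\eta}+2e\eta\le e^{8\eta}$, and $\|(\mathcal{AU})^n\|\le e^{4/3}$.

\paragraph{Smoothing the initial weights.}
Write $w_0=\tu_0$ and introduce the boxes
\[
\mathcal B_0:=\prod_i\big[w_0(i),(1+\eta e^{-4\Gamma})w_0(i)\big],\qquad
\mathcal B_1:=\prod_i\big[w_0(i),e^{\Gamma+1}w_0(i)\big].
\]
Consider a trajectory $x_0,\dots,x_n$ in the event of the statement, with weights $w_0,\dots,w_n$. Let $w_l'$ be the weights obtained along the same trajectory from some $w_0'\in\mathcal B_0$. Since $\sum_{l<n}\ell_{I(x_{l+1})}(w_l)\le\Gamma$, Lemma~\ref{lem:basic}(c) and induction give
\[
\dist(w_l,w'_l)\le\eta\quad(l\le n),\qquad \sum_{l<n}\ell_{I(x_{l+1})}(w'_l)\le2\Gamma .
\]
In particular $w'_l\in G^+$ for $l<n$, $w'_n\in\mathcal B_1$, and $P_{w_l}\le K_{w'_l}$. Shifting the index of summation and using the bounds on $\varphi$,
\[
\sum_{l<n}\big(\varphi_{w_l}(x_{l+1})-\varphi_{w_l}(x_l)\big)\le2+2\Gamma .
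\]
Consequently,
\[
\sum_{l<n}\varphi_{w_l}(x_{l+1})\le\frac12\sum_{l<n}\big(\varphi_{w'_l}(x_l)+\varphi_{w'_l}(x_{l+1})\big)+\Gamma+\frac43 .
\]
Finally, $w_n(I(x_n))/|w_n|\le e^\eta B_{I(x_n)}(w'_n)/|w_0|$.

Put $f_1(x,w):=B_{I(x)}(w)^{1/2}\un_{\mathcal B_1}(w)$. The above bounds show that, for every $w'_0\in\mathcal B_0$, the expectation in the statement is at most
\[
e^{2\Gamma+2}|w_0|^{-1/2}\int\pi(\rmd x)\,(\mathcal{AU})^nf_1(x,w'_0).
\]
The average of the integral over $w_0'\in\mathcal B_0$ is $\langle f_0,(\mathcal{AU})^nf_1\rangle$, where $f_0(x,w):=B_{I(x)}(w)\un_{\mathcal B_0}(w)/\mathrm{vol}(\mathcal B_0)$. Now $\|f_0\|^2\le2|w_0|/\mathrm{vol}(\mathcal B_0)$ and $\|f_1\|^2=\mathrm{vol}(\mathcal B_1)$. Since $d\ge2$ and $\Gamma\ge1$, the expectation is at most
\[
\sqrt2\,e^{2\Gamma+10/3}\big(6n\,e^{5\Gamma+1}\big)^{d/2}\le n^de^{7d\Gamma}.
\]
This proves the proposition.\qed

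\subsection{Proof of Theorem~\ref{thm:up}}

Write $\cT=\cT_\eps$. The first lemma allows us to apply Proposition~\ref{prop:FK} from any time on.

\begin{lem}\label{lem:restart}
The law of $(X_k,\tu_k)$ is bounded by $\pi\otimes\zeta_k$, for a measure $\zeta_k$ of mass at most $dM(k+1)$.
\end{lem}

\begin{proof}
Decompose according to the time $l\in\{1,\dots,k\}$ of the last accepted move, and to the stratum $\X_i$ containing $X_l$. Then $X_k=X_l$ and $\tu_k=\Phi_i^{k-l+1}\tu_{l-1}$. Given the past up to time $l-1$, an accepted move has density at most $M\pi$. This case thus contributes at most the product of $M\pi$ and the law of $\Phi_i^{k-l+1}\tu_{l-1}$. If no move is accepted and $X_0\in\X_i$, then $(X_k,\tu_k)=(X_0,\Phi_i^k\tu_0)$, and we use the bound on the law of $X_0$.
\end{proof}

Set $h(w):=\gamma(w)|w|^{1-a}\bar u(w)^a$. The function $\ln h$ is $2$-Lipschitz on $\Omega$. We have $w(i)/|w|\le r\ts(i)$ with $r=\bar u(w)/|w|\ge1$, so R1 gives $\rho(w(i)/|w|)\le r^a\rho(\ts(i))$. With \eqref{eq:dir}, this yields
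\begin{equation}\label{eq:compare}
\gamma(w)\,\nu_\star\le h(w)\,\nu_w,\qquad \gamma(w)\,\cE_\star\le h(w)\,\cE_w .
\end{equation}
These inequalities hold however large $\err(w)$ is. Define
\[
\bar h_{k,n}:=\max_{k\le l<n}h(\tu_l),\qquad L_{k,n}:=10d(1+\Gamma_{k,n})+3d\ln n+\ln\frac{M}{\delta\tm}.
\]
Call $n\ge1$ a \emph{record time} if $u_n(I(X_n))=\bar u_n$. At any other time $\bar u_n=\bar u_{n-1}$, so the error does not increase. It is therefore enough to control the error at record times.

\begin{lem}\label{lem:window}
With probability at least $1-\delta$, for every record time $n$ and every $k<n$ with $S_k\ge2s_0$,
\[
\bar u_n-e^\eps\underline u_n\le\bar u_k+8\eps\,\cT\,\bar h_{k,n}L_{k,n}.
\]
\end{lem}

\begin{proof}
Fix $k<n$, $i\ne j$, and integers $\Gamma\ge1$ and $0\le r\le3\Gamma$. Given a value of $\tu_k$ with $S_k\ge2s_0$, put $\hat h:=2^rh(\tu_k)$, $G:=\{w:|w|\ge2s_0,\ h(w)\le\hat h\}$ and
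\[
\varphi_w:=\frac{\gamma(w)}{4\eps\cT\hat h}\Big(\frac{\un_{\X_i}}{\nu_w(\X_i)}-e^\eps\frac{\un_{\X_j}}{\nu_w(\X_j)}\Big).
\]
On $G^+$ we have $h\le2\hat h$. So \eqref{eq:compare} and \eqref{eq:Tlow} give $|\varphi_w|\le e^\eps/2\le1$. On $\X_i\cup\X_j$, $\ln|\varphi_w|$ is $2$-Lipschitz in $w$, and hence so is $\varphi_w$. By \eqref{eq:T} and \eqref{eq:compare},
\[
\int\varphi_wf^2\,\rmd\nu_w=\frac{\gamma(w)}{4\eps\cT\hat h}\big(\pi_i(f^2)-e^\eps\pi_j(f^2)\big)\le\frac{\gamma(w)}{4\hat h}\,\cE_\star(f)\le\cE_w(f).
\]
Proposition~\ref{prop:FK} therefore applies. A visit to $\X_i$ increases $u(i)$ by $\gamma(w)/\nu_w(\X_i)$, so that
\[
\Sigma:=\sum_{l=k}^{n-1}\varphi_{\tu_l}(X_{l+1})=\frac{u_n(i)-u_k(i)-e^\eps(u_n(j)-u_k(j))}{4\eps\cT\hat h}.
\]
Consider the event that $S_k\ge2s_0$, $n$ is a record time, $\Gamma_{k,n}\le\Gamma$, $\bar h_{k,n}\le\hat h$ and
\[
\Sigma>L:=10d\Gamma+3d\ln n+\ln\frac M{\delta\tm}.
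\]
At a record time, $\theta_n(I(X_n))\ge\tm$. By Lemma~\ref{lem:restart}, the Markov property and Markov's inequality, the event has probability at most
\[
dMn\,\tm^{-1/2}n^de^{7d\Gamma-L}\le\delta\,d\,n^{1-2d}e^{-3d\Gamma}.
\]
The sum over all parameters is at most $4\delta d^3\sum_nn^{2-2d}\sum_\Gamma\Gamma e^{-3d\Gamma}\le\delta$.

Suppose that none of these events occurs. Take $i=I(X_n)$, an index $j\neq i$ with $u_n(j)=\underline u_n$, and $\Gamma=\lceil\Gamma_{k,n}\rceil$. Take the smallest $r\ge0$ with $\hat h\ge\bar h_{k,n}$. Then $\hat h\le2\bar h_{k,n}$, and $r\le3\Gamma$ because $\bar h_{k,n}\le e^{2\Gamma}h(\tu_k)$. The inequality $\Sigma\le L$ gives the claim.
\end{proof}

We now work on the event of Lemma~\ref{lem:window}. Since $e^\eps/(1-\eps)\le e^{3\eps}$, a record time $n$ satisfies $\err(\theta_n)\le3\eps$ as soon as there is $k<n$ with
\begin{equation}\label{eq:crit}
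S_k\ge2s_0,\qquad\bar u_k\le\eps\bar u_n/2,\qquad16\,\cT\,\bar h_{k,n}L_{k,n}\le\bar u_n .
\end{equation}
By Lemma~\ref{lem:clock}, $\bar u_n\to\infty$. Note also that $1$, $\ln d$ and $|\ln(\eps\tm)|$ are at most $\Lambda$.

\paragraph{Case $\alpha=1$.}
Take $k=0$, and put $\kappa:=(\mu+a-1)_+$, $\cT':=\tm^{-\kappa}\cT$ and $y_n:=\bar u_n^\mu$. We have $\bar u_0\le1/\tm$ and $\eps\cT'\ge\tm^{a-1-\kappa}\ge\tm^{-\mu}$. So the second condition in \eqref{eq:crit} holds if $y_n\ge2\cT'$. By \eqref{eq:Su}, $\bar h_{0,n}\le\gamma\tm^{-\kappa}\bar u_n^{1-\mu}$. So the third condition holds if $y_n\ge16\gamma\cT'L_{0,n}$. From $\Gamma_{0,n}\le d\ln S_n$ and \eqref{eq:clock},
\[
L_{0,n}\le C\big(d^2\mu^{-1}\ln(2y_n)+\Lambda\big).
\]
Hence \eqref{eq:crit} holds whenever $y_n\ge y_\star:=Cd^2\mu^{-1}\Lambda\cT'$, for $C$ large enough. The first time $n_\star$ at which $y_n\ge y_\star$ is a record time, so $\tau_{3\eps}\le n_\star$. Moreover $S_{n_\star-1}^\mu<y_\star$. Lemma~\ref{lem:clock} gives $n_\star\le Cd\mu^{-1}y_\star$ if $\kappa=0$, and $n_\star\le Cd\mu^{-1}y_\star\ln y_\star$ in general. Since $\ln y_\star\le C\Lambda$, this proves (i) and (ii).

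\paragraph{Case $\alpha<1$.}
Here $\Gamma_{0,n}$ grows like a power of $n$, so we use shorter windows. Put $p:=\alpha/(1-\alpha)$ and $R:=2(1+\gamma_1)/(\eps\tm)$. For $m\ge1$, let $\sigma_m$ be the first time at which $\bar u_n\ge R^m$. It is a record time. By \eqref{eq:Su}, one step multiplies $\bar u_n$ by at most $(1+\gamma_1)/\tm$. Therefore
\[
R^m\le\bar u_{\sigma_m}\le\eps R^{m+1}/2 .
\]
Let $m\ge2$, $k=\sigma_m$ and $z:=m\ln R$, and let $n\in[\sigma_{m+1},\sigma_{m+2}]$ be a record time. The second condition in \eqref{eq:crit} holds. Also $S_k\ge R^{m-1}$ and $S_n\le R^{m+3}$, so that
\[
\bar h_{k,n}\le\gamma_{k+1}\bar u_n\le Cz^{-p}\bar u_n,\qquad n\le Cd\,z^{p+1}.
\]
If $\Gamma_{k,n}\le6d\ln R$, then $L_{k,n}\le C(d^2\Lambda+d\ln z)$. In that case \eqref{eq:crit} holds provided that $z^p\ge Cd^2\Lambda\cT$, for $C$ large enough. Let $m_0$ be the smallest $m\ge2$ with this last property. We have shown that, for $m\ge m_0$,
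\begin{equation}\label{eq:impl}
\Gamma_{k,n}\le6d\ln R\quad\Longrightarrow\quad\err(\theta_n)\le3\eps .
\end{equation}

To control $\Gamma_{k,n}$, introduce $\Psi_n:=\sum_i\ln(\bar u_n/u_n(i))$, which lies in $[0,d\err(\theta_n)]$. Then
\begin{equation}\label{eq:amort}
\Gamma_{k,n}=d\ln(\bar u_n/\bar u_k)+\Psi_k-\Psi_n\le3d\ln R+\Psi_k-\Psi_n .
\end{equation}
So for each $m\ge m_0$, either $\Psi_{\sigma_{m+1}}<\Psi_{\sigma_m}-3d\ln R$, or \eqref{eq:impl} gives $\Psi_{\sigma_{m+1}}\le3\eps d\le3d\ln R$. Since $\underline u_0\ge1/d$ and $d\le R$, we have $\Psi_{\sigma_{m_0}}\le3dm_0\ln R$. The first alternative thus cannot occur $m_0$ times in a row. Hence $\Psi_{\sigma_m}\le3d\ln R$ for some $m\in[m_0,2m_0]$.

For such an $m$, \eqref{eq:amort} and \eqref{eq:impl} show that the error is at most $3\eps$ at all record times in $[\sigma_{m+1},\sigma_{m+2}]$. In particular $\Psi_{\sigma_{m+1}}\le3d\ln R$. By induction,
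\[
\tau_{3\eps}\le\sigma_{2m_0+1}\le Cd\,(m_0\ln R)^{p+1}.
\]
Finally $m_0\ln R\le C(d^2\Lambda\cT)^{1/p}+2\ln R$, while $(p+1)/p=1/\alpha$ and $p+1=1/(1-\alpha)$. This proves (iii).\qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{sec:prooflow}

Under A2 the reversible kernel $P_\star$ is uniformly ergodic. It thus has a spectral gap, and $\cT:=\cT_\eps<\infty$.

\paragraph{A tilted sampler.}
Choose $f,i,j$ with $\pi_i(f^2)-e^\eps\pi_j(f^2)>\eps\cT\cE_\star(f)/2$. Replacing $f$ by a truncation of $|f|$, we may assume that $0<\inf f\le\sup f<\infty$. Changing $i$ and rescaling $f$, we may also assume that $\pi_i(f^2)=\max_l\pi_l(f^2)=1$. Then $\pi_j(f^2)\le e^{-\eps}$, and
\begin{equation}\label{eq:Delta}
\Delta:=1-e^{\eps/2}\pi_j(f^2)\ge\max\big(\eps/3,\ \eps\cT\cE_\star(f)/2\big).
\end{equation}
Let $\cK$ be the set of probability vectors $\theta$ with $\err(\theta)\le\eps/2$. On $\cK$ we have $\dist(\theta,\ts)\le1/4$. Define $\hat P_\theta$ by keeping each move $x\to y$ of $P_\theta$ with probability $\min(1,f(y)^2/f(x)^2)$, and staying at $x$ otherwise. This kernel is reversible for $\hat\pi_\theta:=f^2\nu_\theta/Z_\theta$, where $Z_\theta:=\nu_\theta(f^2)$. With $Z:=Z_{\ts}$, we have $e^{-1/4}\le Z_\theta/Z\le e^{1/4}$ on $\cK$.

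Condition on the past up to a large time $n$. If $\theta_n\notin\cK$, then $\tau_{\eps/2}>n$. Otherwise, let $\hat\P$ be the law of the algorithm continued with the kernels $\hat P_\theta$. Let $\sigma$ be the first time $k>n$ at which
\[
\theta_k\notin\cK,\qquad\text{or}\qquad\sum_{l=n+1}^k\gamma_l\ge\frac{4\eps Z}\Delta,\qquad\text{or}\qquad S_k\ge e^{16}S_n .
\]
For $n\le k<\sigma$ we have $\gamma_{k+1}\ge e^{-16}\gamma_{n+1}$, so $\sigma$ is bounded.

\paragraph{Averaging.}
Let $\psi_\theta(x)$ be bounded, and Lipschitz in $\theta\in\cK$ uniformly in $x$. We claim that, as $n\to\infty$, uniformly in the past,
\begin{equation}\label{eq:avg}
\hat\E\Big|\sum_{k=n}^{\sigma-1}\gamma_{k+1}\big(\psi_{\theta_k}(X_{k+1})-\hat\pi_{\theta_k}(\psi_{\theta_k})\big)\Big|\to0 .
\end{equation}
This is the Poisson equation argument used in \cite[Section 6.2]{FJLS}. Since the holding probabilities are at least $1/2$, there is $c'>0$ with $\hat P_\theta\ge c'P_\star$ on $\cK$. The kernels $\hat P_\theta$ thus satisfy a common Doeblin condition, and they are Lipschitz in $\theta$ in total variation. Hence the centered solutions of $\hat\psi_\theta-\hat P_\theta\hat\psi_\theta=\psi_\theta-\hat\pi_\theta(\psi_\theta)$ are bounded and Lipschitz in $\theta$.

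Subtract from the sum in \eqref{eq:avg} the martingale with increments $\gamma_{k+1}(\hat\psi_{\theta_k}(X_{k+1})-\hat P_{\theta_k}\hat\psi_{\theta_k}(X_k))$. Its variance is $O(\gamma_{n+1})$, because the sum of the stepsizes up to $\sigma$ is bounded. The remainder is $O(\gamma_{n+1})$ by summation by parts, because $\gamma_k$ decreases and $|\theta_{k+1}-\theta_k|=O(\gamma_{k+1})$. This proves \eqref{eq:avg}. Another summation by parts shows that $X_{k+1}$ may be replaced by $X_k$.

\paragraph{The tilted algorithm leaves $\cK$.}
The increments of $\ln S_k$ are at most $\gamma_{k+1}\rho(\theta_k(I(X_{k+1})))$. The mean of $\rho(\theta(I(\cdot)))$ under $\hat\pi_\theta$ is $\pi(f^2)/Z_\theta\le e^{1/4}/Z$. By \eqref{eq:avg} and \eqref{eq:Delta},
\[
\ln(S_\sigma/S_n)\le12e^{1/4}+o(1)<16
\]
with $\hat\P$-probability tending to one.

The increments of $\ln(u_k(i)/u_k(j))$ are $\gamma_{k+1}\psi_{\theta_k}(X_{k+1})+O(\gamma_{k+1}^2)$, where
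\[
\psi_\theta=\frac{\rho(\theta(i))}{\theta(i)}\un_{\X_i}-\frac{\rho(\theta(j))}{\theta(j)}\un_{\X_j},\qquad
\hat\pi_\theta(\psi_\theta)=\frac1{Z_\theta}\Big(\frac{\ts(i)}{\theta(i)}-\frac{\ts(j)}{\theta(j)}\pi_j(f^2)\Big)\ge\frac{e^{-1/2}\Delta}Z .
\]
If the second stopping condition holds at $\sigma$, then $\ln(u(i)/u(j))$ has increased by at least $4e^{-1/2}\eps$, up to an error which vanishes in probability. An increase larger than $\eps$ forces $\theta_\sigma\notin\cK$. Hence $\hat\P(\theta_\sigma\notin\cK)\to1$.

\paragraph{The cost of the tilt.}
Write $s(x,y):=\min(1,f(y)^2/f(x)^2)$. Bound the relative entropy by the $\chi^2$ divergence, and use $P_\theta(x,\{x\})\ge1/2$. For $\theta\in\cK$, this gives
\[
\mathrm{KL}\big(\hat P_\theta(x,\cdot)\,\|\,P_\theta(x,\cdot)\big)\le3\int P_\theta(x,\rmd y)(1-s(x,y))^2\le C\chi(x),
\]
where $\chi(x):=\int P_\star(x,\rmd y)(1-f(y)/f(x))^2$. Moreover $\hat\pi_\theta(\chi)\le C\cE_\star(f)/Z$. By the chain rule, \eqref{eq:avg}, \eqref{eq:Delta} and \eqref{eq:clock}, the relative entropy of $\hat\P$ with respect to $\P$ up to time $\sigma$ satisfies, for large $n$,
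\[
\mathrm{KL}\le\frac{C}{\gamma_{n+1}}\,\hat\E\sum_{k=n}^{\sigma-1}\gamma_{k+1}\chi(X_k)\le\frac C{\gamma_{n+1}}\Big(\frac{\eps\cE_\star(f)}\Delta+o(1)\Big)\le\frac{Cn^\alpha}{\cT}.
\]
Apply the inequality $\hat\P(A)\ln(1/\P(A))\le\mathrm{KL}+\ln2$ to $A=\{\theta_\sigma\notin\cK\}$. Since $A\subset\{\tau_{\eps/2}>n\}$, the theorem follows.\qed

\subsection{Proof of Proposition~\ref{prop:E}}

From now on, constants may depend on all the data except $\beta$. By Laplace's method, $\ts(i)=e^{-\beta F(i)+o(\beta)}$. Hence, uniformly in $x\in\X_i$,
\[
\nu_\star(x)=e^{-\beta W(x)+o(\beta)},\qquad\pi_i(x)=e^{-\beta D(x)+o(\beta)}.
\]

\paragraph{Upper bound.}
We use paths, as in \cite{HS}. Fix $\eta>0$. For each $x$, choose a path $x=x_0,\dots,x_k=z_1$, with $k\ge1$, on which $W\le H(x,z_1)+\eta$. Choose open neighborhoods $O_l$ of $x_l$ such that $\inf_{O_l\times O_{l+1}}q>0$, $W\le H(x,z_1)+2\eta$ on each $O_l$, and $D\ge D(x)-\eta$ on $O_0$. Finitely many of the sets $O_0$ cover $\X$. Replace the corresponding last sets $O_k$ by their intersection $O$, and let $c$ be the $\lambda$-average of $f$ on $O$. By the Jensen and Cauchy--Schwarz inequalities,
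\[
\int_{O_0}(f-c)^2\rmd\lambda\le C\sum_l\iint_{O_l\times O_{l+1}}(f(y)-f(y'))^2\lambda(\rmd y)\lambda(\rmd y')\le e^{\beta(H(x,z_1)+2\eta)+o(\beta)}\cE_\star(f).
\]
Summing over the cover gives $\pi_i((f-c)^2)\le e^{\beta(E+3\eta)+o(\beta)}\cE_\star(f)$ for all $i$. We conclude by \eqref{eq:Tup}.

\paragraph{Lower bound.}
Fix $x$ and $j$. If $H(x,z_j)=W(x)$, then $H(x,z_j)-D(x)\le(1-a)\bar F$, and \eqref{eq:Tlow} suffices. Otherwise take $v$ with $W(x)<v<H(x,z_j)$. The valley $\cC=\{y:H(x,y)<v\}$ is open, contains $x$ and does not contain $z_j$. A move out of $\cC$ lands in $\{W\ge v\}$, so $\cE_\star(\un_\cC)\le e^{-\beta v+o(\beta)}$.

Let $D_l:=\inf_{\cC\cap\X_l}D\in[0,\infty]$, so that $\pi_l(\cC)=e^{-\beta D_l+o(\beta)}$. If $D_j$ were zero, then $z_j$ would lie in the closure of $\cC$ and satisfy $W(z_j)<v$, which would put it in $\cC$. So $D_j>0$, while $\min_lD_l\le D(x)$. By L2, the numbers $D_l$ are not all equal. Apply \eqref{eq:T} to $f=\un_\cC$ and to two strata at which $D_l$ is minimal and maximal. This gives $\cT_\eps\ge e^{\beta(v-D(x))+o(\beta)}$. Finally let $v$ increase to $H(x,z_j)$.\qed

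\subsection{Proof of Theorem~\ref{thm:arr}}

Under L1, assumption A1 holds with $\ln M=O(\beta)$. The upper bounds in (ii), (iii) and (iv) follow from Theorem~\ref{thm:up} with $\delta=e^{-\beta^2}$ and from Proposition~\ref{prop:E}. The lower bound in (iv) is \eqref{eq:forget} with $k=0$.

For (i), note that the iterated kernels of $q$ are continuous. The sets on which they are positive are increasing and cover the compact space $\X^2$. One of these kernels is therefore bounded below, and A2 holds for each $\beta$. Corollary~\ref{cor:two} and Proposition~\ref{prop:E} give (i).

It remains to prove the lower bounds in (ii) and (iii). On finite spaces we need an escape estimate which is insensitive to adaptation.

\begin{lem}\label{lem:escape}
Let $\X$ be finite and $y\ne z$. Consider an adapted process whose conditional transition probabilities between distinct states are always within a factor $e$ of those of $P_\star$. At each visit to $y$, the conditional probability of reaching $z$ before returning to $y$ is within a constant factor of $e^{-\beta(H(y,z)-W(y))}$.
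\end{lem}

\begin{proof}
For $P_\star$, this probability is the effective conductance between $y$ and $z$ divided by $\nu_\star(y)$. An edge $\{x,x'\}$ has conductance of order $e^{-\beta\max(W(x),W(x'))}$. So the effective conductance is of order $e^{-\beta H(y,z)}$. An optimal path gives the lower bound, and the boundary of $\{y\}\cup\{x:H(y,x)<H(y,z)\}$ gives the upper bound.

Call a transition matrix $P$ admissible if its off-diagonal entries are within a factor $e$ of those of $P_\star$. Let $\phi_P(x)$ be the probability of hitting $z$ before $y$ from $x$, so that $\phi_P(y)=0$ and $\phi_P(z)=1$. By \cite[Chapter 6, Lemma 3.3]{FW}, for $x\notin\{y,z\}$, $\phi_P(x)$ is a ratio of two fixed sums of products of $|\X|-2$ off-diagonal entries of $P$. Hence $\phi_P$ is within a factor $e^{2|\X|}$ of $\phi_{P_\star}$.

Let $P^+$ maximize $\sum_x\phi_P(x)$ over the compact set of admissible matrices. Then $\phi_{P^+}$ is superharmonic outside $\{y,z\}$ for every admissible matrix. Otherwise, changing one row of $P^+$ would increase the sum, by the maximum principle. In the same way a minimizer $P^-$ gives a subharmonic function. The adapted process hits $\{y,z\}$ almost surely. By optional stopping, its hitting probabilities lie between $\phi_{P^-}$ and $\phi_{P^+}$. Conditioning on the first step from $y$ concludes.
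\end{proof}

\paragraph{Visits during a period without error.}
Let $s>0$, $n=e^{\beta s/\alpha+o(\beta)}$ and $m:=\lceil Kn^\alpha\rceil$. By Lemma~\ref{lem:clock}, $\gamma_k=e^{-\beta s+o(\beta)}$ for $n<k\le n+m$, and the constant $K$ can be chosen so that $\sum_{k=n+1}^{n+m}\ln(1+\gamma_k)\ge2d$. Let $\mathcal G$ be the event that $\err(\theta_k)\le\eps$ for all $k\in[n,n+m]$. It contains $\{\tau_\eps\le n\}$.

On $\mathcal G$, the $d$ numbers $\ln(u_{n+m}(i)/u_n(i))$ differ by at most $2\eps$, and their sum is at least $2d$. Each of them is therefore at least $1$. Each is also at most $\ln(S_{n+m}/S_n)+2\eps\le m\gamma_{n+1}+1=e^{o(\beta)}$. A visit to $\X_i$ contributes $\ln(1+t)$, where $t=e^{\beta((1-a)F(i)-s)+o(\beta)}$. This contribution is at most $2\eps$ on $\mathcal G$, so it is comparable to $t$. The number $N_i$ of visits to $\X_i$ during $[n,n+m]$ thus satisfies
\begin{equation}\label{eq:visits}
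1\le N_i=e^{\beta(s-(1-a)F(i))+o(\beta)}\qquad\text{on }\mathcal G,
\end{equation}
with a deterministic bound on the $o(\beta)$ term. If $s<(1-a)\bar F$, then $\mathcal G$ is empty for large $\beta$. This proves the lower bound in (ii).

\paragraph{Counting passages.}
Let $\X$ be finite, and put $r(y,z):=s+D(y)-H(y,z)$. Excluding finitely many values of $s$, we may assume that no $r(y,z)$ vanishes. We show that, conditionally on the past up to time $n$ and outside an event of uniformly vanishing probability,
\begin{equation}\label{eq:necessary}
\mathcal G\quad\Longrightarrow\quad s>E_0\ \text{ and }\ s>\max_jH(X_n,z_j)-D(X_n).
\end{equation}

After time $n+m$, or after the first time from $n$ on at which the error exceeds $\eps$, continue the trajectory with the kernel $P_\star$. This does not change $\mathcal G$, and Lemma~\ref{lem:escape} applies to the resulting process. Recall that $W-D=(1-a)F\circ I$. By \eqref{eq:visits}, on $\mathcal G$ each state $y$ is visited at most $e^{\beta(s+D(y)-W(y))+o(\beta)}$ times during $[n,n+m]$. This order is attained by the most visited state $y_i$ of each stratum $\X_i$.

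For $y\ne z$, let $J(y,z)$ be the number of visits to $y$ during $[n,n+m]$ after which the process reaches $z$ before returning to $y$. Passages in the two directions alternate, so $|J(y,z)-J(z,y)|\le1$. By Lemma~\ref{lem:escape}, the number of such passages among any fixed number of visits to $y$ is stochastically bounded above and below by binomial variables. Hence, on $\mathcal G$ and outside an event of vanishing probability,
\begin{align}
J(y,z)&\le e^{\beta r(y,z)+o(\beta)}&&\text{for all }y\ne z,\label{eq:Jup}\\
J(y_i,z)&\ge e^{\beta r(y_i,z)+o(\beta)}&&\text{if }z\neq y_i\text{ and }r(y_i,z)>0.\label{eq:Jlow}
\end{align}
For large $\beta$, this has two consequences.
\begin{itemize}
\item[(a)] If $y$ is visited before $z\ne y$ during $[n,n+m]$, then $J(y,z)\ge1$, so $r(y,z)>0$.
\item[(b)] If $r(y_i,z)>0$, then $D(z)\ge D(y_i)$. To see this, compare \eqref{eq:Jlow} for $J(y_i,z)$ with \eqref{eq:Jup} for $J(z,y_i)$.
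\end{itemize}

Relabel the strata so that $y_1$ is the first of the states $y_i$ to be visited. By (a), the valley $\cC:=\{z:r(y_1,z)>0\}$ contains all the $y_i$. By (b), $D\ge D(y_1)$ on $\cC$. Then $r(y_i,y_1)\ge r(y_1,y_i)>0$, and (b) gives $D(y_i)=D(y_1)$. Thus $\min_{\cC\cap\X_i}D=D(y_1)$ for every $i$. By L2 this value is zero, so $y_i=z_i$ for every $i$.

It follows that $H(z_1,z_i)<s$ for all $i$, and hence $E_0<s$. Moreover every $z_j$ is visited during $[n,n+m]$. So (a) gives $r(X_n,z_j)>0$ if $X_n\ne z_j$, and the same inequality follows from $E_0<s$ if $X_n=z_j$. This proves \eqref{eq:necessary}.

\paragraph{Conclusion.}
If $0<s<E_0$, then \eqref{eq:necessary} gives $\P(\tau_\eps\le n)\to0$. This is the first claim of (iii).

If $0<s<E$, choose $x$ and $j$ with $s<H(x,z_j)-D(x)$, and let $n_0:=\lceil e^{\beta s/\alpha}\rceil$. Condition on the past up to time $n_0$. With probability at least $e^{-C\beta}$, the chain then follows a fixed shortest path to $x$, or its error exceeds $\eps$ on the way. If it reaches $x$, apply \eqref{eq:necessary} at the arrival time: $\mathcal G$ fails with probability tending to one. Therefore, for large $\beta$,
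\[
\P(\tau_\eps>n_0)\ge e^{-C\beta}/2>e^{-\beta^2}.
\]
Hence $n_\eps(e^{-\beta^2})>n_0$. Letting $s$ increase to $E$ completes the proof.\qed

\end{document}
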